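# The limits of index heuristics for resource allocation in a multi-product make-to-stock system

Claude

*Autonomous unpublished manuscript*

**Abstract** Hodge and Glazebrook proposed that a resource shared by $K$ make-to-stock products be allocated greedily, using indices computed for each product separately. We ask how well this can work with the best possible indices. We consider heavy traffic with finite storage and unlimited backordering. A regularity condition bounds the cost parameters and separates each demand rate from the available production rates, but leaves the products' time scales free. We prove that no choice of indices, monotone or not, guarantees a cost below $1+(K-1)/e$ times the optimum, even for fully indexable products. An explicit index attains this factor when the products compete for a single marginal unit of resource, which is always so for two products. Another attains the factor $K$ in general. The original fair charge index has no bound in terms of $K$ alone. Finally, for pairs drawn from a known catalogue of three products with equal backorder costs, the best guarantee on additive loss grows like a functional square root of the logarithm of the reciprocal spare capacity.

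**Keywords** Backordering · Dynamic resource allocation · Heavy traffic · Index heuristic · Make-to-stock policy

**Mathematics Subject Classification** 60K25 · 90B30 · 90C39

## 1 Introduction

The paper concerns a facility in which $K$ products, each facing Poisson demand, share a resource which raises their production rates with diminishing returns. Hodge and Glazebrook [8] solve a separate control problem for each product and extract from it a *fair charge* for every resource level and inventory level. Their heuristic hands out the resource in decreasing order of these charges. Its attraction is that a product's table is computed once and serves in any system containing that product. It performed very well in their experiments.

Fair charges are only one way of filling in the tables. We determine how much could be gained by filling them in differently. We work in the unlimited backorder version of the model, with finite storage and regular products (Definition 1), as the spare capacity $\varepsilon$ tends to zero.

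- No tables guarantee a cost ratio below $1+(K-1)/e$ (Theorem 2).
- Explicit tables attain this ratio when one unit of resource is contested (Theorem 1). For two products the best ratio is therefore exactly $1+1/e$. With several contested units we obtain the upper bound $K$, and do not determine the exact constant.
- Fair charges can be worse than optimal by any factor, already for two products, if their backorder costs differ enough (Example 1).
- For pairs drawn from a known catalogue of three products with unit backorder costs, an additive loss $O(\varphi(1/\varepsilon))$ can be guaranteed precisely when $\varphi(\varphi(x))$ is at least of order $\log x$. Here $\varphi$ is increasing and concave, and lies between $\log(1+x)$ and $x$ (Theorem 3).

The obstruction is that tables rank all states of all products on one scale. Switching curves must therefore compose: the curve for products 1 and 3 is determined by those for 1 and 2 and for 2 and 3. Good control asks each curve to lie low, so that the faster product has a small backlog. It also asks each to stay above a logarithm, so that capacity is not wasted. Composition sets these demands against each other.

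Several lines of earlier work are relevant. Whittle's index [17] was applied to make-to-stock queues by Veatch and Wein [15], and extended to divisible resources by Glazebrook et al. [6]. Weber and Weiss [16] and Hodge and Glazebrook [9] give conditions for asymptotic optimality as the number of projects grows. Ghosh et al. [5] show that Whittle's particular index can perform arbitrarily badly for indexable bandits. Banks and Sundaram [2] use consistency across problems to rule out an exactly optimal index for bandits with switching costs, and their argument is the closest ancestor of ours. Akchen et al. [1] give a queueing instance in which no local index is exactly optimal. We know of no earlier sharp performance bound over all indices for the present model.

With one unit of resource our model is a close relative of the parallel server systems studied in heavy traffic. For strictly convex costs Mandelbaum and Stolyar [11] prove an index rule asymptotically optimal. For linear costs Bell and Williams [3] use thresholds tuned to the system, and Meyn [12] uses logarithmic switching curves. Xie et al. [18] give a recent heavy traffic optimal policy for generalised switches. Our results show that with linear costs some knowledge of the system as a whole is necessary. The upper bounds use the drift and transform methods of [4, 7, 10].

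Section 2 sets up the model. Section 3 contains the upper bounds and Sect. 4 the lower bound. Small catalogues are treated in Sect. 5.

## 2 The model

Product $k$ has demand rate $\mu_k$. When given $a\in\{0,\dots,S\}$ units of resource it is produced at rate $\lambda_k(a)$, where $\lambda_k$ is positive, strictly increasing and concave. The allocations satisfy $\sum_k a_k\le S$. At most $N_k$ items can be stored, and backorders are unlimited. Holding and backorder costs accrue at rates $h_k\ge0$ and $b_k>0$ per item. Products with $h_k=0$ which can be stabilised are fully indexable [8, Proposition 6].

We use as state the *shortfall* $Q_k$, which is $N_k$ minus the inventory level. It rises at rate $\mu_k$ and, when positive, falls at rate $\lambda_k(a_k)$. Write $V^\pi$ for the average cost of a stationary policy $\pi$, and $V^{\rm opt}$ for the infimum over such policies. Unstable policies have infinite cost.

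**Definition 1 (Regularity)** Fix $0<\gamma\le1/(2K)$. Product $k$ is *regular* if, for some integer $n_k$,
$$\mu_k=\lambda_k(n_k)+\theta_k\nu_k,\qquad \nu_k=\lambda_k(n_k+1)-\lambda_k(n_k),\qquad \gamma\le\theta_k\le1-\gamma,$$
and if $\rho_k=\lambda_k(n_k)/\mu_k\le1-\gamma$, $\ \gamma\le b_k\le1/\gamma$ and $(b_k+h_k)N_k\le1/\gamma$.

The *speed* $\nu_k$ is unrestricted. All products below are regular. The cost rate of product $k$ then differs from $b_kQ_k$ by at most $1/\gamma$. Define
$$R=S-\sum_k n_k,\qquad \varepsilon=R-\sum_k\theta_k .$$
We call $R$ the number of *contested units* and $\varepsilon$ the *slack*, and assume $0<\varepsilon<\gamma$. Then $1\le R\le K-1$. In particular $R=1$ if $K=2$ or $S=1$.

The letter $C$ denotes constants which may change from line to line. Unless stated otherwise, they depend only on $K$, $\gamma$ and the fixed sequence or function used to define a rule. The symbols $O$ and $o$ refer to $\varepsilon\to0$ and are uniform over systems.

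### 2.1 Index rules

**Definition 2 (Index rule)** An *index rule* $W$ gives each product a table $W_k(a,q)$, nonincreasing in $a$, which does not depend on the other products in the system. Its *greedy heuristic* allocates the $S$ units one at a time, each to a product with the largest current $W_k(a_k,Q_k)$. Ties are broken by a fixed ranking of products, and by position among copies of one product. The cost is denoted $V^W$.

No monotonicity in $q$ is assumed, and the values $\pm\infty$ are allowed.

Call a policy *tight* if $a_k=n_k+\delta_k$ with $\delta_k\in\{0,1\}$ and $\sum_k\delta_k=R$. Product $k$ is *served* when $\delta_k=1$. The rules which we construct set $W_k(a,q)=+\infty$ for $a<n_k$ and $-\infty$ for $a>n_k$. They are therefore tight, and we need only specify $W_k(q)=W_k(n_k,q)$.

### 2.2 Workload

Put $s_k=1/\nu_k$, $c_k=b_k\nu_k$ and $m_k=\mu_ks_k=\theta_k/(1-\rho_k)$. Label the products and choose the time unit so that $1=c_1\le\dots\le c_K$. Then $s_k\le b_k$ and $s_1=b_1$. Define
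$$Z=\sum_k s_kQ_k,\qquad \sigma=\sum_k m_ks_k,$$
and note that $1/C\le\sigma\le C$.

Write $\mathcal G$ for the generator and $E$ for stationary expectation. Since transition rates are bounded, $E\,\mathcal Gf=0$ whenever $E|f|<\infty$. We also use Foster's criterion and the comparison theorem [13]. The latter states that if $f,g,g'\ge0$ and $\mathcal Gf\le g'-g$ for a positive recurrent chain, then $Eg\le Eg'$.

Let
$$I=\sum_k s_k\lambda_k(a_k)1\{Q_k=0\},\qquad \Gamma=\sum_k s_k^2\big(\mu_k+\lambda_k(a_k)1\{Q_k>0\}\big).$$
Concavity gives $s_k(\mu_k-\lambda_k(a))\ge n_k+\theta_k-a$. Hence
$$\mathcal GZ\ge I-\varepsilon, \tag{1}$$
with equality for tight policies. Under any policy of finite cost, $E\,\mathcal GQ_k=0$ gives $E\Gamma=2\sigma$. If the policy is also tight, then $EI=\varepsilon$.

**Lemma 1** *Every policy of finite cost satisfies $\varepsilon EZ\ge\sigma+E[ZI]$. Hence $V^{\rm opt}\ge\sigma/\varepsilon-C$.*

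*Proof* Take $f$ with $f'(z)=\min(z,L)$. By (1) and convexity,
$$\mathcal Gf(Z)\ge\min(Z,L)(I-\varepsilon)+\tfrac12\Gamma\,1\{Z\le L-1/\gamma\}.$$
Take expectations and let $L\to\infty$. For the last assertion use $\sum_k b_kQ_k\ge Z$. □

Define $\psi_k(q)=\sum_{i=1}^q(1-\rho_k^i)$, with $\psi_k(q)=0$ for $q\le0$. Since $\mu_k\rho_k=\lambda_k(n_k)$, a tight policy satisfies, for every integer $t\ge0$,
$$s_k\,\mathcal G\psi_k(Q_k-t)=\big\{\theta_k-\delta_k(1-\rho_k^{Q_k-t})\big\}\,1\{Q_k\ge t\}. \tag{2}$$
Put $\tilde Z=\sum_k s_k\psi_k(Q_k)$, so that $Z-C\le\tilde Z\le Z$. When $R=1$, let $J$ be the served product and put $\omega=\rho_J^{Q_J}$. Then (2) gives $\mathcal G\tilde Z=\omega-\varepsilon$.

**Lemma 2** *Let $R=1$. A tight policy for which $\tilde Z\omega$ is bounded has finite cost, and satisfies $E\omega=\varepsilon$ and $\varepsilon EZ\le\sigma+E[\tilde Z\omega]+C\varepsilon$.*

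*Proof* We have $\mathcal G\tilde Z^2\le2\tilde Z(\omega-\varepsilon)+\Gamma$, with $\Gamma$ bounded. Apply Foster's criterion and the comparison theorem, and use $E\,\mathcal G\tilde Z=0$. □

We need an excursion bound which is uniform in the speeds. Let $A$ be a proper subset of the state space and $U$ a function of the state. The *height* of $U$ is its present value minus its minimum over the current sojourn in $A$. It is zero outside $A$. The following variant of Hajek's bound [7] is proved in Appendix A.

**Lemma 3** *Let $L\ge1$ and $r>0$. Suppose that in every state of $A$ the jumps of $U$ have size at most $L$, the sum over transitions of rate times absolute jump is at most $Lr$, and $\mathcal GU\le-r/L$. Then the stationary height $H$ satisfies $P(H\ge v)\le2L^2e^{-v/(2L^3)}$.*

## 3 Index rules with guaranteed performance

Throughout this section $y_k=b_kQ_k$.

### 3.1 The band rule

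Choose positive integer *edges* $u_1<u_2<\cdots$ with $u_{j+1}/u_j\to\infty$ and $u_{j+1}\le Cu_j^2$. An example is $u_j=j!$. Let $[y]$ be the largest edge not exceeding $y$, or $0$ if there is none. The *band rule* is
$$W_k(q)=[b_kq]+\frac{c_k}{1+c_k}.$$
It serves the highest occupied band, and within that band follows the $c\mu$ order. We label products with equal $c_k$ so that later labels win ties.

**Theorem 1** *For regular systems with $R=1$, the band rule satisfies*
$$V^W\le\frac{\sigma}{\varepsilon}\Big\{1+(K-1)\max_j t_je^{-t_j}+o(1)\Big\},\qquad t_j=\frac{\varepsilon u_j}{\sigma}. \tag{3}$$
*In particular $V^W\le\{1+(K-1)/e+o(1)\}V^{\rm opt}$.*

*Proof* **Step 1: the mean workload.** The served product is in the highest band, so $\tilde Z\le C(1+Q_J)^2$ and $\omega\le C\exp(-\tilde Z^{1/2}/C)$. Thus Lemma 2 applies. Splitting at $\tilde Z=\varepsilon^{-1/2}$ gives $E[\tilde Z\omega]=O(\sqrt\varepsilon)$. Together with Lemma 1 this yields
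$$\varepsilon EZ=\sigma+O(\sqrt\varepsilon),\qquad E[ZI]=O(\sqrt\varepsilon). \tag{4}$$

**Step 2: its distribution.** For $\zeta>0$ let $\Phi=\prod_k(1+\zeta s_k)^{-Q_k}$. Using $s_k\lambda_k(a_k)=m_k-\theta_k+\delta_k$, we find
$$\mathcal G\Phi=\zeta\Phi\Big\{\varepsilon+\zeta\sum_k\frac{m_ks_k}{1+\zeta s_k}-I\Big\}.$$
Fix $t>0$ and put $\zeta=t\varepsilon/\sigma$. Since $1-\zeta Z\le\Phi\le1$, (4) gives $E[\Phi I]=\varepsilon(1+o(1))$. Therefore $E\Phi\to1/(1+t)$. Also $|\Phi-e^{-\zeta Z}|\le C\zeta^2Z$. It follows that $\varepsilon Z/\sigma$ converges in law, along any sequence of systems with $\varepsilon\to0$, to a unit exponential variable. By (4) the means converge too.

**Step 3: later products stay near an edge.** Choose an integer $d$ with $(1-\gamma)^d\le\gamma/2$. Let $u\ge d/\gamma$ be an edge, $u'$ its successor, and $k\ge2$. We claim that, for $v>0$,
$$P\Big(y_k\ge u+v,\ \max_{l<k}y_l\le u'-v\Big)\le Ce^{-v/C}. \tag{5}$$

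Let $A=\{\max_{l\ge k}y_l\ge u,\ \max_{l<k}y_l<u'\}$. On $A$ we have $J\ge k$ and $y_J\ge u$. Put
$$U=\sum_{l\ge k}\frac{s_l}{s_k}\,\psi_l\big(Q_l-\lceil u/b_l\rceil+d\big).$$
The ratios $s_l/s_k$ here are at most $\gamma^{-2}$. By (2), on $A$,
$$s_k\,\mathcal GU\le\sum_{l\ge k}\theta_l-1+\gamma/2\le-\gamma/2 .$$
Hence Lemma 3 applies to $U$ with $r=\nu_k$ and $L\le C$. Each product $l<k$ is unserved on $A$, so the lemma also applies to $-Q_l$ with $r=\nu_l$.

The event in (5) lies in $A$, and on it $U\ge\gamma v-C$. Consider the state just before the current sojourn in $A$ began. If all $y_l$ with $l\ge k$ were below $u$, then $U\le C$ on entry. Otherwise some $l<k$ had $y_l\ge u'$, and so $y_l\ge u'-b_l$ on entry. In either case one of the heights is at least $\gamma v-C$. This proves (5).

Let $D\ge0$ be the least number such that, for every $k\ge2$ and every edge $u\ge d/\gamma$,
$$y_k\le u+\sqrt u+D\quad\text{or}\quad\max_{l<k}y_l\ge u'-\sqrt u-D .$$
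Summing (5) over the edges shows that $ED\le C$.

Given $k$, put $z=\max_{l<k}y_l$ and take the least such edge $u$ for which the second alternative fails. Then $y_k\le u+\sqrt u+D$, while minimality gives $u\le z+\sqrt u+D+C$. Thus both $u-z$ and $y_k-u$ are at most $C(\sqrt z+D+1)$. Induction on $k$, together with $y_1\le Z$, now gives
$$y_k\le[Z+\Delta]+\Delta\quad(k\ge2),\qquad \Delta=C(\sqrt Z+D+1). \tag{6}$$
Note that $E\Delta=O(\varepsilon^{-1/2})$.

**Step 4: the cost.** The variable $T=\varepsilon(Z+\Delta)/\sigma$ converges in law and in first moment to a unit exponential. Fix $\eta>0$. For small $\varepsilon$, at most one $t_j$ lies in $[\eta,1/\eta]$, and
$$\frac\varepsilon\sigma[Z+\Delta]\le\eta+t_j1\{T\ge t_j\}+T\,1\{T>1/\eta\}.$$
The middle term is omitted if there is no such $t_j$. Take expectations, and let $\varepsilon\to0$ and then $\eta\to0$. With (6) and $y_1\le Z$ this proves (3). The last assertion follows from $te^{-t}\le1/e$ and Lemma 1. □

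**Corollary 1** *For regular systems with $R=1$, $V^{\rm opt}=(1+o(1))\sigma/\varepsilon$.*

*Proof* Consider the edge sequences $(2j)!$ and $(2j+1)!$. For fixed $\eta$ and small $\varepsilon$, at least one of them has no $t_j$ in $[\eta,1/\eta]$. Apply (3) to that sequence, and use Lemma 1. □

*Remark 1* When $R=1$, a single bit of information about the system, namely which of these two rules to use, thus suffices for asymptotic optimality. Theorem 2 shows that it cannot be dispensed with.

### 3.2 Several contested units

The rule in the next result is of MaxWeight type [14].

**Proposition 1** *For regular systems with any $R$, the rule $W_k(q)=b_kq$ satisfies $V^W\le(K+o(1))V^{\rm opt}$.*

*Proof* Let $g_k$ be a nondecreasing function of $y_k$, the same function for every $k$, and let $g^*$ be the $R$th largest of the $g_k$. Served products have $g_k\ge g^*$ and the others have $g_k\le g^*$. Therefore
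$$\sum_k g_k(\theta_k-\delta_k)\le-\gamma(\max g-\min g)-\varepsilon g^*. \tag{7}$$
We have $\mathcal Gy_k=c_k(\theta_k-\delta_k)$, plus a nonnegative term when $Q_k=0$. Taking $g_k=y_k$ in (7) gives $\mathcal G\sum_k y_k^2/c_k\le-2\varepsilon\max y+C$. Hence the cost is finite.

Now let $d=\max y-\min y$ and $\Psi=\min_z\sum_k|y_k-z|^3/c_k$. The minimiser $z$ lies between $\min y$ and $\max y$, and freezing it bounds $\mathcal G\Psi$ from above. Take $g_k=(y_k-z)|y_k-z|$. Then $|g^*|\le\max g-\min g$ and $\max g-\min g\ge d^2/2$. The boundary terms are nonpositive, since $g_k\le0$ when $Q_k=0$. By (7),
$$\mathcal G\Psi\le-\tfrac32(\gamma-\varepsilon)d^2+C(1+d),$$
and so $Ed^2\le C$ for $\varepsilon\le\gamma/2$.

If $I>0$ then $Z\le Kd$. Since $I\le C$ and $EI=\varepsilon$, the Cauchy–Schwarz inequality gives $E[ZI]=O(\sqrt\varepsilon)$. The comparison theorem applied to $Z^2$ yields $\varepsilon EZ\le\sigma+O(\sqrt\varepsilon)$. Finally $\sum_k y_k\le K(Z+d)$, and Lemma 1 completes the proof. □

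### 3.3 The fair charge heuristic

*Example 1* Take $K=2$, $S=1$ and $h=N=0$. Both products have $\lambda(0)=1/4$, $\lambda(1)=5/4$ and $\theta=(1-\varepsilon)/2$. Their backorder costs are $b_1=1$ and $b_2=B\ge1$. We show that the heuristic of [8] has asymptotic ratio at least $(1+B)/2$. Constants here may depend on $B$.

Consider one product with $b=1$ and resource charge $w>0$. It is never optimal to serve state $0$, and flow balance then gives $P(\text{served})=\theta+P(Q=0)/4$. With $p(q)=P(Q=q)/P(Q=0)$, the problem is to minimise
$$g=\frac{w/4+\sum_q q\,p(q)}{\sum_q p(q)} .$$
An optimal policy serves every $q\ge g$, since switching service on at $q$ lowers the weights from $q$ onwards and no others. It cannot serve $q$ and leave $q+1$ unserved, since then $q<g$ and exchanging the two actions raises $p(q)$ alone. Hence it serves exactly the states above some threshold $\tau$.

For such a policy $EQ=\tau+O(1)$, and $P(Q=0)$ is of exact order $\rho^\tau$. The optimal threshold is therefore $\log^+w/\log(1/\rho)+O(1)$. It follows that the fair charge in state $q$ is at most $C\rho^{-q}$, and is at least $\rho^{-q}/C$ for $q\ge C$.

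Fair charges are proportional to $b$. Thus, for some constant $d$, product 1 is served whenever $Q_1>Q_2+d$. If the heuristic is stable, Lemma 3 with $U=Q_1-Q_2$ gives $EQ_1\le EQ_2+C$. By Lemma 1 the cost is at least $(1+B)\sigma/(2\varepsilon)-C$, and Corollary 1 gives the claim. For the same systems the band rule has asymptotic ratio at most $1+1/e$, whatever the value of $B$.

## 4 A lower bound for all index rules

### 4.1 A cycle of systems

Fix an odd integer $\ell\ge3$, a number $0<\alpha\le1/4$, and positive slacks $\varepsilon_1,\dots,\varepsilon_\ell$ with sum at most $1/(4K)$. Since $\ell$ is odd, the cyclic equations
$$\theta_i+(K-1)\theta_{i+1}=1-\varepsilon_i\qquad(i\bmod\ell)$$
have the solution
$$\theta_{i+1}=\frac1K-\frac{\sum_{j=0}^{\ell-1}(-1)^j(K-1)^{-j-1}\varepsilon_{i-j}}{1+(K-1)^{-\ell}} .$$
In particular $|\theta_i-1/K|\le\sum_j\varepsilon_j$.

For $\Lambda>1$ define a *catalogue* of $\ell$ products with $S=1$, $b=1$, $h=N=0$ and
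$$\lambda_i(0)=\alpha\Lambda^i,\qquad\lambda_i(1)=(1+\alpha)\Lambda^i,\qquad\mu_i=m_i\Lambda^i,\qquad m_i=\alpha+\theta_i .$$
These products are regular and fully indexable, and $1/(2K)\le m_i\le1$.

*System $i$* consists of product $i$ and $K-1$ copies of product $i+1$, where $\ell+1$ means $1$. Its slack is $\varepsilon_i$. For $i<\ell$ it has one slow component and $K-1$ fast ones, and $\sigma\to m_i$ as $\Lambda\to\infty$. System $\ell$ has $K-1$ slow components and one fast one, and $\sigma\to(K-1)m_1$. We write $X$ for the slow state and $Y$ for a fast component.

Suppose that, along a sequence $\Lambda\to\infty$, there are tables under which all $\ell$ costs remain bounded. Absorb the tie-breaking ranking into the indices, so that different products never tie. Pass to a subsequence along which every comparison between two table entries, and hence every decision, is eventually constant. This defines limiting tables $W_i$.

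The stationary laws are tight, so we may also assume that they converge in total variation. By Fatou's lemma the limiting laws obey the limiting cost bounds. All probabilities below refer to these laws.

Each component $Q$, of type $i$ say, satisfies the cut equation
$$m_iP(Q=q-1)=\alpha P(Q=q)+P(Q=q,\ \text{served}),\qquad q\ge1. \tag{8}$$
For a fast component, (8) also holds conditionally on $X=x$. To see this, apply stationarity to $1\{X=x,\,Y\ge q\}$ and divide by the fast speed. The slow transitions contribute $O(1/\Lambda)$.

Equation (8) gives $P(Q=q)\le\alpha^{-q}P(Q=0)$. Summing it over $q$ gives $P(\text{served})\ge\theta_i+\alpha P(Q=0)$. Adding over the components of a system with slack $\varepsilon$, we obtain
$$\alpha\sum_kP(Q_k=0)\le\varepsilon . \tag{9}$$

For an index value $w$, let $\beta_{i,w}$ be the law on $\{0,1,\dots\}$ with
$$\frac{\beta_{i,w}(q)}{\beta_{i,w}(q-1)}=\frac{m_i}{\alpha+1\{W_i(q)>w\}} .$$
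Let $F_i(w)$ be its mean, taken to be infinite if the weights are not summable. This is the backlog of product $i$ when it faces the fixed price $w$. By likelihood ratio ordering, $F_i$ is nondecreasing.

Markov's inequality shows that a law on $\{0,1,\dots\}$ with mean at most $z$ gives mass at least $(z+2)^{-2}$ to some $q<z+1$. Consequently
$$F_i(w)\le z\ \Longrightarrow\ \beta_{i,w}(0)\ge\alpha^{z+1}(z+2)^{-2}. \tag{10}$$

**Lemma 4** *Consider a system of slack $\varepsilon$ with one slow component, of type $i$, and fast components of type $k$. Put $\bar x=m_i/\varepsilon$ and $r=\bar x/(1+\bar x)$.*

*(a) $P(X=x)\ge rP(X=x-1)$ for $x\ge1$. Hence $X$ has the law of $G+X'$, where $G$ is geometric on $\{0,1,\dots\}$ with mean $\bar x$, and $X'\ge0$ is independent of $G$.*

*(b) $EF_k(W_i(X))\le EY$ for each fast component $Y$.*

*Proof* Given $X=x$, each fast component is served with probability at least $\theta_k$. The slow component is therefore served with probability at most $\theta_i+\varepsilon$, and (8) gives the inequality in (a). Let $X'$ have masses $\{P(X=x)-rP(X=x-1)\}/(1-r)$.

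Given $X=x$, a fast component can be served only when its index exceeds $W_i(x)$. By the conditional form of (8), its law dominates $\beta_{k,W_i(x)}$ in likelihood ratio order. This proves (b). □

The next lemma passes a bound on backlog from one product to the next *at the same price*. Taking $\alpha$ small is what allows us to handle tables which are not monotone.

**Lemma 5** *In the setting of Lemma 4, suppose that $\bar x\ge1$, $EX\le K\bar x$ and $\tau=(2+\log4K)/\log(1/\alpha)\le1$. Put $p_0=e^{-1-2/\bar x}-(K+3)\sqrt\tau$. If $p_0>0$, then*
$$F_i(w)\le\bar x\ \Longrightarrow\ F_k(w)\le EY/p_0 .$$

*Proof* Choose $q_0<\bar x+1$ with $\beta_{i,w}(q_0)\ge(\bar x+2)^{-2}$. Let $z=\lceil2\bar x/\sqrt\tau\rceil$, so that $\bar x+1\le z\le3\bar x/\sqrt\tau$. Call a state $q\in(q_0,z]$ *low* if $W_i(q)\le w$, and let $B$ be the number of low states. Then
$$1\ge\beta_{i,w}(z)\ge(\bar x+2)^{-2}(4K)^{-z}\alpha^{-B},$$
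and hence $B\le\tau z$.

By Lemma 4(a), every atom of $X$ has mass at most $1/\bar x$. Thus $X$ is low with probability at most $3\sqrt\tau$. Also $P(X>z)\le K\sqrt\tau$, and
$$P(X>q_0)\ge r^{\bar x+2}\ge e^{-1-2/\bar x}.$$
It follows that $P(W_i(X)>w)\ge p_0$. Now use Lemma 4(b) and the monotonicity of $F_k$. □

### 4.2 The factor $1+(K-1)/e$

**Theorem 2** *Let $K\ge2$ and $0<t<1$. There is a finite catalogue of regular, fully indexable products, with $S=1$ and $b=1$, such that every assignment of index tables has*
$$V^W>\{1+(K-1)t/e\}\,V^{\rm opt}$$
*in at least one of a fixed list of $K$-product systems drawn from the catalogue. The slacks of these systems are positive and may be taken arbitrarily small.*

*Proof* Choose $\kappa<1$ with $\kappa^3>t$. Choose $\alpha$, and then $\bar\varepsilon$, so small that the following hold.

1. In Lemma 5, $p_0\ge\kappa/e$ whenever $\bar x\ge1/(2K\bar\varepsilon)$.
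2. Every regular system with $R=1$ and $\varepsilon\le\bar\varepsilon$ satisfies
$$\{1+(K-1)t/e\}V^{\rm opt}\le\{1+(K-1)\kappa^3/e\}\,\sigma/\varepsilon .$$
This is possible by Corollary 1.
3. If $\sum_i\varepsilon_i\le\bar\varepsilon\{2+1/(1-\kappa)\}$, then this sum is at most $1/(4K)$, and $m_{i+1}\ge\kappa m_i$ for all $i$.

Put $z=\lceil1/\bar\varepsilon\rceil$. Choose $0<\varepsilon_0\le\bar\varepsilon$ such that
$$Kz\,\alpha^{-Kz}\varepsilon_0\le\tfrac14,\qquad \varepsilon_0<\tfrac12\alpha^{z+2}(z+2)^{-2}. \tag{11}$$
Put $x^*=\lceil4K^2/\varepsilon_0\rceil$, and use the slacks
$$\varepsilon_1=\bar\varepsilon,\qquad\varepsilon_i=\bar\varepsilon\kappa^{\ell-1-i}\ \ (2\le i<\ell),\qquad\varepsilon_\ell=\varepsilon_0 .$$
Write $\bar x_i=m_i/\varepsilon_i$. Take the odd number $\ell$ so large that
$$\bar x_2\ge z\,2^{x^*}(Kz+2)^2. \tag{12}$$

We claim that some $\Lambda$ gives the required catalogue. If not, then for every $\Lambda$ there are tables with ratio at most $1+(K-1)t/e$ in all $\ell$ systems. Pass to the limit as in Sect. 4.1.

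Consider system $i<\ell$. Its total mean backlog is at most $\{1+(K-1)\kappa^3/e\}\bar x_i$, and $EX\ge\bar x_i$ by Lemma 4(a). Hence $EX\le K\bar x_i$, and some fast component has $EY\le\kappa^3\bar x_i/e$. By Lemma 5, $F_i(w)\le\bar x_i$ implies $F_{i+1}(w)\le\kappa^2\bar x_i$. For $2\le i\le\ell-2$ we have $\kappa^2\bar x_i\le\bar x_{i+1}$, and also $\bar x_{\ell-1}\le z$. Iterating, we obtain
$$F_2(w)\le\bar x_2\ \Longrightarrow\ F_\ell(w)\le z. \tag{13}$$

In system 1 we have $EX\le Kz$ and $EY\le z$. Some state not exceeding $Kz$ therefore has mass at least $(Kz+2)^{-2}$. Since $r\ge1/2$, Lemma 4(a) gives
$$P(X=x)\ge2^{-x^*}(Kz+2)^{-2},\qquad Kz\le x\le x^* .$$
By Lemma 4(b) and (12), $F_2(W_1(x))\le\bar x_2$ for these $x$. Hence, by (13),
$$F_\ell(W_1(x))\le z,\qquad Kz\le x\le x^*. \tag{14}$$

Finally consider system $\ell$, whose total mean backlog is at most $K^2/\varepsilon_0$. The probability that some slow component exceeds $x^*$ is at most $1/4$. By (8), (9) and (11), the probability that some slow component is below $Kz$ is at most $Kz\alpha^{-Kz}\varepsilon_0\le1/4$. With probability at least $1/2$, therefore, all slow components lie in $[Kz,x^*]$.

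Given the slow state, the single fast component has law exactly $\beta_{\ell,w}$, where $w$ is the largest slow index. Thus (9), (10) and (14) give
$$\varepsilon_0\ge\alpha P(Y=0)\ge\tfrac12\alpha^{z+2}(z+2)^{-2},$$
which contradicts (11). □

Combining Theorems 1 and 2 with Proposition 1, we obtain the following.

**Corollary 2** *Over regular $K$-product systems with $R=1$,*
$$\min_W\ \limsup_{\varepsilon\to0}\ \sup\frac{V^W}{V^{\rm opt}}=1+\frac{K-1}{e},$$
*where the supremum is over systems of slack $\varepsilon$. For $K=2$ this covers all regular systems. Without the restriction on $R$, the corresponding infimum lies between $1+(K-1)/e$ and $K$.*

*Remark 2* The designer of the tables in Theorem 2 may know the entire catalogue. The catalogue is very large, however, and its speeds are widely separated. The result concerns guarantees, and does not conflict with the numerical findings of [8].

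*Remark 3* Theorem 2 also holds with sufficiently large finite backorder limits $M$ and any fixed lost sales penalty. A truncated system can imitate a policy for the untruncated one by keeping track of fictitious backorders. Its extra cost is at most a multiple of $\sum_k\mu_kP(Q_k\ge M)$. For each $\Lambda$, choose $M\ge\Lambda$ so that this is at most $1/\Lambda$. The limiting laws still satisfy (8) and the same cost bounds, so the proof is unchanged. The products remain fully indexable by [8, Corollary 1].

## 5 Small catalogues and iterates of the logarithm

We now bound the size of the catalogue and measure loss additively. Throughout this section $K=2$ and all backorder costs equal one. Let $\varphi$ be strictly increasing and concave on $[0,\infty)$, with $\log(1+x)\le\varphi(x)\le x$. Write $\varphi^{(j)}$ for its $j$th iterate. Constants may also depend on $\ell$.

**Theorem 3** *For odd $\ell\ge3$, the following are equivalent.*

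*(i) There is a constant $C$ such that every catalogue of $\ell$ regular products with $b=1$ admits tables for which*
$$V^W\le V^{\rm opt}+C\varphi(1/\varepsilon)$$
*in every system formed from two different entries with slack $0<\varepsilon<\gamma$.*

*(ii) $\displaystyle\liminf_{x\to\infty}\varphi^{(\ell-1)}(x)/\log x>0$.*

For three products, then, the loss $O(\varepsilon^{-a})$ can be guaranteed for every $a>0$, but no power of $\log(1/\varepsilon)$ can. The dividing line is given by the equation $\varphi(\varphi(x))\asymp\log x$.

*Proof* **(ii) implies (i).** This part holds for every $\ell\ge2$. By concavity, either $\varphi(x)=o(x)$ or $\varphi$ is bounded below by a positive multiple of $x$. In both cases we can choose $A\ge1$ so that $\chi(x)=\min\{x,A\varphi(x)\}$ satisfies
$$\chi^{(\ell-1)}(x)\ge(3/\gamma)\log x$$
for all large $x$. Rank the products from slowest to fastest, and give the product of rank $i$ the table $W_i(q)=\chi^{(\ell-i)}(q)$.

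Consider ranks $i<k$, with shortfalls $X$ and $Y$. Apart from ties, the faster product is served exactly when $Y>\chi^{(k-i)}(X)$. If the slower product is served, then $\tilde Z\le2X$. If the faster is served, then $Y\ge\chi^{(\ell-1)}(X)$, and so $\tilde Z\le Ce^{\gamma Y/3}$. In either case $\omega\le C(1+\tilde Z)^{-3}$, and Lemma 2 applies.

Take $f(z)=z-\log(1+z)$. By convexity, retaining only the second-order term due to demands for the slower product,
$$\mathcal Gf(\tilde Z)\ge-\varepsilon+(1+\tilde Z)^{-2}/C .$$
Hence $E[\tilde Z\omega]\le CE(1+\tilde Z)^{-2}\le C\varepsilon$. Lemma 2 now gives $EX\le EZ\le\sigma/\varepsilon+C$.

Apply Lemma 3 to $Y$ and to $-X$ on the set $\{Y>\chi^{(k-i)}(X)\}$, and call the heights $H_1$ and $H_2$. On entry to this set $Y\le\chi(X+1)+1$. At all times, therefore,
$$Y\le\chi(X+H_2+1)+H_1+1 .$$
By Jensen's inequality $EY\le C\varphi(1/\varepsilon)$. Thus $V^W\le\sigma/\varepsilon+C\varphi(1/\varepsilon)$, and Lemma 1 gives (i).

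The case $\ell=2$, $\varphi(x)=\log(1+x)$ of this argument shows that, in every two-product system of this section,
$$V^{\rm opt}\le\sigma/\varepsilon+C\log(1+1/\varepsilon). \tag{15}$$

**(i) implies (ii).** Suppose that (i) holds and (ii) fails. Then $\varphi(x)=o(x)$. By (15) there is a constant $C_0\ge1$, independent of the catalogue, such that the tables in (i) have cost at most $\sigma/\varepsilon+C_0\varphi(1/\varepsilon)$.

Let $x\to\infty$ along a sequence on which $\varphi^{(\ell-1)}(x)=o(\log x)$. Put
$$z_1=x,\qquad z_{i+1}=16C_0\,\varphi(z_i).$$
All the $z_i$ tend to infinity. By concavity,
$$z_\ell\le(16C_0)^{\ell-1}\varphi^{(\ell-1)}(x)=o(\log x).$$

Use the cycle of Sect. 4.1, with $\varepsilon_i=1/z_i$ for $i<\ell$ and $\varepsilon_\ell=\varepsilon_1$. Fix $\alpha$ so small that $p_0\ge1/4$ in Lemma 5 for all large $\bar x$. For each large $x$, pass to the limit $\Lambda\to\infty$.

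In system $i<\ell$ we have $z_i/4\le\bar x_i\le z_i$ and
$$EX+EY\le\bar x_i+C_0\varphi(z_i).$$
Hence $EX\le2\bar x_i$ and $EY\le z_{i+1}/16$. Repeated use of Lemma 5 shows that $F_2(w)\le\bar x_2$ implies $F_\ell(w)\le z_\ell$.

Let $B=\{q:F_2(W_1(q))\le\bar x_2\}$. In system 1, Lemma 4(b) and Markov's inequality give $P(X\in B)\ge3/4$.

Since $K=2$, system $\ell$ also has product 1 as its only slow component, and it has the same slack as system 1. In both systems, Lemma 4(a) represents $X$ as $G+X'$, with the same law for $G$ and with $EX'\le C_0\varphi(x)$. The total variation distance between $G+X'$ and $G$ is at most $EX'/\bar x_1=o(1)$. Hence $P(X\in B)\ge1/2$ in system $\ell$.

Given $X=q\in B$, the fast component of system $\ell$ has law $\beta_{\ell,W_1(q)}$, whose mean is at most $z_\ell$. By (9) and (10),
$$\frac1x\ge\alpha P(Y=0)\ge\tfrac12\alpha^{z_\ell+2}(z_\ell+2)^{-2}=x^{-o(1)} .$$
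This is impossible for large $x$. □

## Appendix A: Proof of Lemma 3

Start the stationary chain at time $-T$, and measure the height $H$ using only the path after that time. The pair $(Q,H)$ is Markov. A transition from a state of $A$ which changes $U$ by $j$ takes $H$ to at most $(H+j)^+$. Transitions from outside $A$ leave $H=0$.

Put $\eta=1/(2L^3)$. For $|j|\le L$ we have
$$e^{\eta(H+j)^+}\le e^{\eta(H+j)}+\eta|j|,\qquad e^{\eta j}\le1+\eta j+\eta^2L|j| .$$
The hypotheses therefore give, on $A$,
$$\mathcal Ge^{\eta H}\le r\Big(-\frac\eta L+\eta^2L^2\Big)e^{\eta H}+\eta Lr=-\frac{\eta r}{2L}e^{\eta H}+\eta Lr .$$
The same bound holds outside $A$, where the left side is zero and $H=0$. Since $H=0$ initially, it follows that $Ee^{\eta H}\le2L^2$ at all later times. Let $T\to\infty$, and apply monotone convergence and Markov's inequality at time $0$. □
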